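# Minimax Rates for Non-Attainable Least-Squares Regression over Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares regression over a Hilbert space when the hypothesis space need not be dense and need not contain a risk minimizer. The target is the projection $f_H$ of the regression function $f_\rho$ onto the closure of the hypothesis space. We determine the minimax rate for estimating $f_H$, up to constant factors. For source exponent $\zeta$ and capacity exponent $\gamma$, it can be polynomially slower than the rate $n^{-2\zeta/(2\zeta+\gamma)}$ known for $f_H=f_\rho$. Under the assumptions of Lin, Rudi, Rosasco and Cevher, it is $n^{-2\zeta(2-\gamma)/(1+2\zeta)}$ in the open range $2\zeta+\gamma<1$. Without their condition on $f_\rho-f_H$, it is $n^{-2\zeta/(1+2\zeta\gamma)}$ for all $\zeta\le1/2$. Both are cases of one formula, which also covers embedding properties, $L^q$ residuals and unlabeled data. Spectral algorithms attain these rates once the query point is added to the design. We also find the rate for the best additive approximation under an arbitrary design.

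## 1 Introduction

Let $H$ be an infinite-dimensional separable real Hilbert space, and let $(x,y)$ have an unknown law $\rho$ on $H\times\mathbb R$, with $\|x\|\le1$. Write $\rho_X$ for the law of $x$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbb E[y|x]$. From $n$ independent observations, one wishes to minimize $\mathbb E(f(x)-y)^2$ over $H_\rho=\{\langle\omega,\cdot\rangle:\omega\in H\}$. Every minimizing sequence converges to $f_H$, the orthogonal projection of $f_\rho$ onto the closure of $H_\rho$. The problem is *non-attainable* when $f_H\notin H_\rho$. We call $r=f_\rho-f_H$ the *residual*, and we judge an estimator $\hat f$ by $\mathbb E\|\hat f-f_H\|_\rho^2$.

Lin, Rudi, Rosasco and Cevher [13] analyzed spectral algorithms without assuming attainability or $r=0$. They required a source condition of order $\zeta$ on $f_H$, a capacity condition of order $\gamma$, and
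$$\mathbb E[r(x)^2\,x\otimes x]\preceq B^2\,\mathbb E[x\otimes x].\tag{1}$$
They obtained the classical rate $n^{-2\zeta/(2\zeta+\gamma)}$ if $2\zeta+\gamma>1$, and $n^{-2\zeta}$ up to logarithms otherwise. Jun, Cutkosky and Orabona [11] later reached the classical rate for $2\zeta+\gamma\le1$ as well, for bounded outputs and $r=0$. This suggests that the classical rate should always be achievable, and that (1) is a technical convenience.

We show that both expectations are false, and we find the correct rates. For $0<\zeta\le1/2$, the minimax risk over all estimators has order $n^{-e}$, with $e$ as follows.

| Residual | $2\zeta+\gamma\ge1$ | $2\zeta+\gamma<1$ |
|---|---|---|
| $r=0$ (known) | $\dfrac{2\zeta}{2\zeta+\gamma}$ | $\dfrac{2\zeta}{2\zeta+\gamma}$ |
| condition (1) | $\dfrac{2\zeta}{2\zeta+\gamma}$ | $\dfrac{2\zeta(2-\gamma)}{1+2\zeta}$ |
| no condition | $\dfrac{2\zeta}{1+2\zeta\gamma}$ | $\dfrac{2\zeta}{1+2\zeta\gamma}$ |

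The rows agree at $\zeta=1/2$, so the effect belongs to the non-attainable range. For $\zeta=1/8$ and $\gamma=1/4$, the three exponents are $1/2$, $7/20$ and $4/17$, while the bound of [13] under (1) has exponent $1/4$.

Our main theorem interpolates between the last two rows and allows any embedding exponent. It also determines how much unlabeled data is needed to restore the classical rate. Its upper and lower bounds match without logarithmic factors.

## 2 Kernel Methods and Notations

*Kernel methods.* Regression with a kernel $K\le1$ is the case $x=K(\xi,\cdot)$, with $H$ the reproducing kernel Hilbert space. A universal kernel gives $r=0$. Linear and additive kernels generally do not. For them, $f_H$ is the best linear or additive approximation of $f_\rho$.

*Notations and auxiliary operators.* Define $S:H\to L^2(\rho_X)$ by $S\omega=\langle\omega,\cdot\rangle$. Put $T=S^*S=\mathbb E[x\otimes x]$, $L=SS^*$, $T_\lambda=T+\lambda$ and $\mathcal N(\lambda)=\operatorname{tr}(TT_\lambda^{-1})$. We set $T^0=I$ and write $\|\cdot\|_q$ for the norm of $L^q(\rho_X)$. Orthogonality gives
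$$\mathbb E[r(x)x]=0.\tag{2}$$
Conversely, $f_H=S\omega$ whenever $\mathbb E[(y-\langle\omega,x\rangle)x]=0$. For $0<\zeta\le1/2$, the singular value decomposition of $S$ and Hölder's inequality give
$$\|L^{-\zeta}S\omega\|_\rho^2\le\langle\omega,T^{1-2\zeta}\omega\rangle\le\|S\omega\|_\rho^{2-4\zeta}\|\omega\|^{4\zeta}.\tag{3}$$

The approximation error is
$$\mathcal A(\lambda)=\min_\omega\{\|f_H-S\omega\|_\rho^2+\lambda\|\omega\|^2\}=\lambda\langle f_H,(L+\lambda)^{-1}f_H\rangle_\rho.\tag{4}$$
For independent inputs $x_0,\dots,x_k$, let
$$A_{k,\lambda}=\sum_{i=1}^kx_i\otimes x_i+k\lambda,\qquad\mathcal V_k(\lambda)=\mathbb E\big[r(x_0)^2\langle x_0,A_{k,\lambda}^{-1}x_0\rangle\big].$$
Thus $\mathcal V_k$ weights the squared residual by the out-of-sample leverage.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on the parameters in the assumptions and on the filter constants below.

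## 3 Spectral Algorithms with a Query Point

**Definition 3.1.** Measurable functions $G_\lambda:[0,1]\to[0,\infty)$, $0<\lambda\le1$, form a *filter* if there are constants $E,F$ such that, for all $u$ and $\lambda$,
$$(u+\lambda)G_\lambda(u)\le E,\qquad(u+\lambda)(1-uG_\lambda(u))^2\le F^2\lambda.\tag{5}$$

The filter conditions of [13] imply (5). Examples are ridge regression, iterated ridge regression, spectral cut-off and gradient descent.

We observe $(x_i,y_i)_{i\le n}$ and independent unlabeled inputs $x_{n+1},\dots,x_m$. The supervised case is $m=n$.

**Algorithm 1.** At a query point $x_0$, return
$$\hat f_\lambda(x_0)=\frac{m}{(m+1)n}\sum_{i=1}^ny_i\langle x_0,G_\lambda(\hat T)x_i\rangle,\qquad\hat T=\frac1{m+1}\sum_{i=0}^mx_i\otimes x_i.$$

This value can be computed from the Gram matrix. It is nonlinear in $x_0$, because $\hat T$ contains $x_0$.

**Example 3.1 (Ridge regression).** Let $m=n$ and $G_\lambda(u)=(u+\lambda)^{-1}$. Put $U=(A_{n,\lambda}+\lambda)^{-1}$, and let $\hat\omega=U\sum_iy_ix_i$ be the ordinary ridge estimator. The Sherman–Morrison formula gives
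$$\hat f_\lambda(x)=\frac{\langle\hat\omega,x\rangle}{1+\langle x,Ux\rangle}.\tag{6}$$
This is the forecaster of Vovk [22] and Azoury and Warmuth [1]. Algorithm 1 applies their idea to a general filter and treats unlabeled inputs as in [5].

## 4 Convergence Results

### 4.1 Assumptions

All constants in the assumptions are positive.

**Assumption 1.** $\mathbb E[y^2|x]\le Q^2$ almost surely.

This is weaker than the moment condition of [13].

**Assumption 2.** $f_H=L^\zeta g$ with $\|g\|_\rho\le R$ and $0<\zeta\le1/2$.

For $\zeta\ge1/2$ the problem is attainable, and the classical rate is known to be optimal [3, 4, 13].

**Assumption 3.** For some $0<\gamma\le\alpha\le1$,
$$\mathcal N(\lambda)\le c_\gamma\lambda^{-\gamma}\ \text{ for all }\lambda>0,\qquad x\otimes x\preceq c_\alpha T^{1-\alpha}\ \text{ almost surely}.$$

The second inequality is the embedding property of [9, 16]. It always holds with $\alpha=c_\alpha=1$, which is the setting of [13]. It implies
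$$\langle x,T_\lambda^{-1}x\rangle\le c_\alpha\lambda^{-\alpha}\quad\text{for all }\lambda>0.\tag{7}$$

**Assumption 4.** Fix $q\in[2,\infty]$. If $q<\infty$, then $\|r\|_q\le B$. If $q=\infty$, then (1) holds.

Condition (1) follows from $\|r\|_\infty\le B$. The choice $q=2$, $B=Q$ imposes nothing, since $\|r\|_\rho\le\|f_\rho\|_\rho\le Q$.

Let $\mathcal P$ be the class of distributions with $\|x\|\le1$ that satisfy Assumptions 1–4. Define
$$\theta=1\wedge\max\Big\{1-\frac2q,\frac{2\zeta}\alpha\Big\},\qquad\nu=(1-\theta)\alpha+\theta\gamma,\qquad b=\min\Big\{\frac1{2\zeta+\nu},\frac{1+\alpha-\nu}{\alpha(1+2\zeta)}\Big\}.$$
Note that $\gamma\le\nu\le\alpha$ and
$$(1+\alpha-\nu)(2\zeta+\nu)-\alpha(1+2\zeta)=(1-\nu)(2\zeta+\nu-\alpha).$$
Hence $b$ equals the first entry of the minimum if $2\zeta+\nu\ge\alpha$, and the second otherwise.

### 4.2 Main Results

**Theorem 4.1.** For all $m\ge n\ge1$,
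$$\inf_{\hat f}\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_H\|_\rho^2\ \asymp\ \Delta(n,m):=n^{-\frac{2\zeta}{2\zeta+\gamma}}+m^{-2\zeta b},$$
where the infimum is over all measurable estimators. Algorithm 1 attains the upper bound with any filter and
$$\lambda_*=\max\{n^{-1/(2\zeta+\gamma)},\,m^{-b}\}.$$
The lower bound holds for finitely supported distributions with bounded outputs, and with bounded residual when $q=\infty$.

In particular, the classical rate is achievable if and only if $m$ is at least of order $n^{1/(b(2\zeta+\gamma))}$. The distributions in the lower bound satisfy the moment and compactness hypotheses of [13], so the theorem applies to the class studied there.

**Corollary 4.2.** Let $m=n$ and $\alpha=1$.

1) If $q=\infty$, the minimax risk has order $n^{-2\zeta/(2\zeta+\gamma)}$ for $2\zeta+\gamma\ge1$, and $n^{-2\zeta(2-\gamma)/(1+2\zeta)}$ for $2\zeta+\gamma<1$.

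2) If $q=2$, it has order $n^{-2\zeta/(1+2\zeta\gamma)}$.

3) For any $q$, the minimax risk over estimators of the form $\langle\hat\omega,\cdot\rangle$ has order $n^{-2\zeta/\max\{1,2\zeta+\nu\}}$. Ridge regression attains it.

Under (1), the exponent $2\zeta$ of [13] is therefore the best possible for estimators with values in $H_\rho$ when $2\zeta+\gamma<1$. Algorithm 1 improves on it by a power of $n$.

The upper bound extends to high probability, and the lower bound to a distribution that does not change with $n$.

**Corollary 4.3.**

1) Let $0<\delta<1$ and $J=\lceil8\log(1/\delta)\rceil\le n$. Run Algorithm 1 on $J$ disjoint blocks, each with $\lfloor m/J\rfloor$ inputs and $\lfloor n/J\rfloor$ labels, tuned as in Theorem 4.1. For every $\rho\in\mathcal P$, the pointwise median $\tilde f$ satisfies
$$\|\tilde f-f_H\|_\rho^2\le C\Delta(n/J,m/J)$$
with probability at least $1-\delta$.

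2) Let $m=n$. For any estimators $\hat f_n$ and positive numbers $a_n\to0$, there is a single $\rho\in\mathcal P$ such that
$$\limsup_{n\to\infty}\ a_n^{-1}n^{2\zeta b}\,\mathbb E\|\hat f_n-f_H\|_\rho^2=\infty.$$

The upper bounds come from the following inequality. It needs no source or capacity condition and no lower bound on $\lambda$.

**Theorem 4.4.** Under Assumption 1, for all $0<\lambda\le1$,
$$\mathbb E\|\hat f_\lambda-f_H\|_\rho^2\le4F^2\mathcal A(\lambda)+8E^2\Big(\frac{Q^2\mathcal N(\lambda)}n+\mathcal V_{\lceil m/2\rceil}(\lambda)\Big).$$

This also covers general source conditions. Suppose $f_H=\phi(L)g$ with $\|g\|_\rho\le R$, where $\phi\ge0$ is non-decreasing and $\phi(u)^2/u$ is non-increasing. Then (4) gives $\mathcal A(\lambda)\le R^2\phi(\lambda)^2$.

The residual also changes the rate for a standard kernel. Let $K_\beta$ be the kernel of the Sobolev space $W^{\beta,2}[0,1]$, with $\beta\ge1$ an integer. On $[0,1]^2$, take the additive kernel $K_\beta(\xi_1,\xi_1')+K_\beta(\xi_2,\xi_2')$, scaled to be at most $1$.

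**Theorem 4.5.** Put $\gamma=1/(2\beta)$, $\theta=\max\{1-2/q,2\zeta\}$ and
$$b'=\min\Big\{\frac1{2\zeta+\gamma},\frac{1+\theta}{1+2\zeta}\Big\}.$$
For the additive kernel, consider all distributions on $[0,1]^2\times\mathbb R$ that satisfy Assumptions 1, 2 and 4. For $m=n\ge2$, the minimax risk has order $n^{-2\zeta b'}$, and Algorithm 1 attains it with $\lambda=n^{-b'}$. The one exception is $\theta=2\zeta=1-\gamma$, where our upper bound has an extra factor $\log n$.

Under (1), this exponent is $2\zeta/\max\{2\zeta+\gamma,\zeta+1/2\}$. With no condition on the residual, it is $2\zeta/\max\{2\zeta+\gamma,1\}$.

### 4.3 Discussions

We first compare with results that allow $r\ne0$. Besides [13], these include [6] and [12], which use conditions comparable to (1). For $2\zeta+\gamma<1$ they give $n^{-2\zeta}$, up to logarithms. The classical lower bounds [3, 4] fix the marginal and take $r=0$, so they cannot detect the second term of $\Delta$. To our knowledge, the exponents that depend on the residual are new.

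Faster rates for $2\zeta+\gamma<1$ appear in [9, 16, 23] under embedding properties, and in [11] without one. These papers place the source condition on $f_\rho$, which forces $r=0$. Our lower-bound distributions have bounded outputs and bounded $\operatorname{tr}T^\gamma$, as [11] requires. Hence no algorithm extends the rate of [11] to the estimation of $f_H$.

The nonlinear predictors of [10, 15, 21] have small excess risk relative to linear functions even when $r\neq0$. For a nonlinear predictor, however, that excess risk can be negative, and it does not control the distance to $f_H$. We borrow the use of exchangeability from this literature, and its combination with operator concavity from Mourtada and Rosasco [14], who treat well-specified ridge regression. Rare inputs of high leverage appear in Shamir's lower bounds for linear predictors [17]. Their interaction with residuals is shown in [21] to harm least squares.

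The exponent in Corollary 4.2(1) has a simple interpretation. The capacity condition permits about $n^\gamma$ orthogonal unit inputs, each of probability $1/n$, and a constant fraction of them is absent from the sample. Their residuals can shift $\mathbb E[yx]$ by a vector of norm $\varepsilon\asymp n^{\gamma/2-1}$. Recovering $f_H$ from $S^*f_H=\mathbb E[yx]$ then resembles an inverse problem with deterministic noise $\varepsilon$. The classical squared error for that problem is $\varepsilon^{4\zeta/(1+2\zeta)}$ [7], which is our rate.

For additive models, Stone [18] estimates the best additive approximation under a design density bounded above and below. The recent work [8] on unknown dependent designs also assumes density bounds. Theorem 4.5 places no condition on the design.

Our tuning uses the exponents, as in [13]. We do not address adaptation, the stronger norms considered in [13], or the optimal dependence on $\delta$.

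## 5 Proofs

### 5.1 Lemmas

*Deterministic estimates*

**Lemma 5.1.** Suppose that Assumptions 1, 2, 4 and the embedding property hold. If $U$ is a bounded positive operator and $w(x)=\langle x,Ux\rangle$, then $\mathbb E[r^2w]\le C\|w\|_{1/\theta}$.

*Proof.* If $q=\infty$, then $\theta=1$, and (1) gives $\mathbb E[r^2w]\le B^2\operatorname{tr}(UT)=B^2\|w\|_1$.

If $q<\infty$, Hölder's inequality reduces the claim to $\|r\|_{2/(1-\theta)}\le C$. This is assumed when $\theta=1-2/q$. In the remaining case $\theta=1\wedge(2\zeta/\alpha)$, it suffices to bound $\|f_H\|_{2/(1-\theta)}$, because $|f_\rho|\le Q$. Such a bound appears in [23, Theorem 5]. We give a direct proof by Hedberg's splitting argument.

Expanding in eigenfunctions, the embedding property gives $\|L^{\alpha/2}g\|_\infty\le\sqrt{c_\alpha}\|g\|_\rho$. Since $\|L\|\le1$, this settles the case $2\zeta\ge\alpha$.

If $2\zeta<\alpha$, let $f_j$ be the spectral component of $f_H$ for eigenvalues in $(2^{-j-1},2^{-j}]$. Put $\Gamma=(\sum_{j\ge0}2^{2j\zeta}f_j^2)^{1/2}$. Then $\|\Gamma\|_\rho\le R$, and almost surely
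$$|f_j|\le\min\{C2^{j(\alpha/2-\zeta)},\,2^{-j\zeta}\Gamma\}.$$
Summing the geometric series on either side of $2^{j\alpha/2}=\Gamma$ gives $|f_H|\le C\Gamma^{1-\theta}$, which proves the claim. ∎

The next lemma is used to check membership in $\mathcal P$.

**Lemma 5.2.** Let a finitely supported distribution have inputs in a finite-dimensional subspace $V$, and let $f_H=S\omega$ with $\omega\in V$. Suppose that, on $V$, we have $0\prec D\preceq I$ and $C_0^{-1}D\preceq T\preceq C_0D$. Suppose also that
$$\operatorname{tr}D^\gamma,\qquad\max_x\langle x,D^{\alpha-1}x\rangle,\qquad\langle\omega,D^{1-2\zeta}\omega\rangle,\qquad\max|y|,\qquad\|r\|_q\tag{8}$$
are all at most $C_0$. Then the law of $(c_1x,c_2y)$ belongs to $\mathcal P$, for some $c_1,c_2>0$ depending only on $C_0$ and the parameters of $\mathcal P$.

*Proof.* We have $\|x\|^2\le\langle x,D^{\alpha-1}x\rangle$, $x\otimes x\preceq C_0D^{1-\alpha}$ and $\mathcal N(\lambda)\le\lambda^{-\gamma}\operatorname{tr}T^\gamma$. The map $u\mapsto u^a$ is operator monotone for $0\le a\le1$. Together with (3), this gives all the assumptions, with constants depending only on $C_0$.

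Rescaling multiplies $c_\gamma,c_\alpha$ by $c_1^{2\gamma},c_1^{2\alpha}$, and $Q,B,R$ by $c_2,c_2,c_2c_1^{-2\zeta}$. Choose $c_1$ small, and then $c_2$. ∎

**Lemma 5.3.** For the additive kernel, $\mathcal N(\lambda)\le C\lambda^{-\gamma}$ for every marginal and every $\lambda>0$. Moreover, let $x_0,\dots,x_k$ be any inputs, let $t>0$, and put
$$\ell_i=\Big\langle x_i,\Big(\sum_{l\ne i}x_l\otimes x_l+t\Big)^{-1}x_i\Big\rangle.$$
The $j$-th largest of these numbers satisfies
$$\ell_{(j)}\le C\big(j^{\gamma-1}t^{-\gamma}+j^{1-1/\gamma}t^{-1}\big).$$

*Proof.* The first claim is classical; compare [2]. Given a probability measure on $[0,1]$, choose $O(i)$ breakpoints, including $0$ and $1$, so that each open interval between them has length and mass at most $1/i$. The functions $g$ whose derivatives of orders $0,\dots,\beta-1$ vanish at all breakpoints form a subspace of codimension $O(i)$.

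For such $g$, Taylor's formula on each interval $I$ gives $\sup_Ig^2\le|I|^{2\beta-1}\int_I|g^{(\beta)}|^2$. Hence $\mathbb Eg^2\le i^{-2\beta}\int_0^1|g^{(\beta)}|^2$. By the min–max principle, the eigenvalues for each coordinate are $O(i^{-2\beta})$. Weyl's inequality gives the same order for the sum of the two kernels, and the bound on $\mathcal N$ follows.

For the second claim, let $I$ index the $j$ largest values. Put $a=\ell_{(j)}\vee1$ and $\Sigma=\sum_{i\in I}x_i\otimes x_i$. For $i\in I$,
$$\langle x_i,(\Sigma-x_i\otimes x_i+at)^{-1}x_i\rangle\ge\ell_i/a\ge\ell_{(j)}\wedge1.$$
Apply the Sherman–Morrison formula, and then the first claim for the uniform measure on these $j$ inputs:
$$\tfrac j2(\ell_{(j)}\wedge1)\le\operatorname{tr}\big(\Sigma(\Sigma+at)^{-1}\big)\le C\big(j/(at)\big)^\gamma.$$
The cases $\ell_{(j)}\le1$ and $\ell_{(j)}>1$ give the two terms. ∎

*Probabilistic estimates*

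The next lemma avoids the logarithm that matrix concentration would introduce. Its contraction step is that of the randomized Kaczmarz method [19], applied here along a sequence of regularization levels.

**Lemma 5.4.** If (7) holds and $\lambda\ge k^{-1/\alpha}$, then $\mathbb EA_{k,\lambda}^{-1}\preceq Ck^{-1}T_\lambda^{-1}$.

*Proof.* We may assume $c_\alpha\ge1$. Fix an integer $P\ge2+1/\alpha$. For $1\le j\le k$, put
$$\eta_j=\frac P{j+P},\qquad\lambda_j=\lambda\Big(\frac{Pc_\alpha k}j\Big)^{1/\alpha},\qquad U_j=x_j\otimes x_j+\lambda_j,\qquad Z_j=T_{\lambda_j}^{-1/2}U_jT_{\lambda_j}^{-1/2}.$$
Then $\mathbb EZ_j=I$, and (7) gives $0\preceq Z_j\preceq(1+j/P)I=\eta_j^{-1}I$. Therefore
$$\mathbb E(I-\eta_jZ_j)^2\preceq\mathbb E(I-\eta_jZ_j)=(1-\eta_j)I.$$

Fix $v\in H$ and write $a=\langle v,T_\lambda^{-1}v\rangle$. Starting from $v_k=v$, define
$$u_j=T_{\lambda_j}^{-1}v_j,\qquad v_{j-1}=v_j-\eta_jU_ju_j.$$
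The vector $v_j$ is independent of $x_j$, and $T_{\lambda_j}^{-1/2}v_{j-1}=(I-\eta_jZ_j)T_{\lambda_j}^{-1/2}v_j$.

Put $\lambda_0=\lambda_1$ and $a_j=\mathbb E\langle v_j,T_{\lambda_j}^{-1}v_j\rangle$. Since $\lambda_{j-1}\ge\lambda_j\ge\lambda$, we have $a_k\le a$ and $a_{j-1}\le\frac j{j+P}a_j$. Hence
$$a_j\le a\prod_{l=1}^P\frac{j+l}{k+l}\le Ca\Big(\frac{j\vee1}k\Big)^P.$$

Write $A=A_{k,\lambda}$ and note that $A\succeq\sum_j(\lambda/\lambda_j)U_j$. As $v-v_0=\sum_j\eta_jU_ju_j$, the Cauchy–Schwarz inequality gives, for every $w\in H$,
$$\langle v-v_0,w\rangle^2\le\langle w,Aw\rangle\sum_j\eta_j^2\frac{\lambda_j}\lambda\langle u_j,U_ju_j\rangle.$$
By independence, $\mathbb E\langle u_j,U_ju_j\rangle=a_j$. Thus
$$\mathbb E\|A^{-1/2}(v-v_0)\|^2\le Ca\sum_{j=1}^kj^{-2}(j/k)^{P-1/\alpha}\le Ca/k.$$
Finally, $\lambda_1\ge1\ge\|T\|$, so
$$\mathbb E\|A^{-1/2}v_0\|^2\le\frac{2\lambda_1a_0}{k\lambda}\le Ck^{1/\alpha-P}\,\frac ak\le\frac{Ca}k.$$
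The last two bounds give $\mathbb E\langle v,A^{-1}v\rangle\le Ca/k$. ∎

**Lemma 5.5.** For $\rho\in\mathcal P$ and $0<\lambda\le1$,
$$\mathcal V_k(\lambda)\le C\begin{cases}k^{-1}\lambda^{-\nu},&\lambda\ge k^{-1/\alpha},\\ k^{-(1+\alpha-\nu)/\alpha}\lambda^{-1},&\lambda<k^{-1/\alpha}.\end{cases}$$

*Proof.* Let $w(x)=\langle x,T_\lambda^{-1}x\rangle$, so that $\|w\|_1=\mathcal N(\lambda)$. In the first range, Lemmas 5.4 and 5.1 and (7) give
$$k\mathcal V_k(\lambda)\le C\,\mathbb E[r^2w]\le C\|w\|_\infty^{1-\theta}\|w\|_1^\theta\le C\lambda^{-\nu}.$$
The operator $\lambda A_{k,\lambda}^{-1}$ is non-decreasing in $\lambda$, and hence so is $\lambda\mathcal V_k(\lambda)$. Comparing with $\lambda=k^{-1/\alpha}$ gives the second bound. ∎

We use Assouad's method [20] in the following form.

**Lemma 5.6.** Let $\rho_\tau$, $\tau\in\{\pm1\}^d$, have projections $f_\tau$. Let $z_1,\dots,z_d$ be distinct inputs, each of mass at least $w$ under every $\rho_\tau$. Whenever $\tau,\tau'$ differ only in coordinate $j$, suppose that $|f_\tau(z_j)-f_{\tau'}(z_j)|\ge2\epsilon$ and that the laws of the data are within $1/2$ in total variation.

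For a possibly randomized estimator $\hat f$, let $\Lambda$ be the fraction of indices $j$ with $|\hat f(z_j)-f_\tau(z_j)|\ge\epsilon$. If $\tau$ is uniform, then $\mathbb E\Lambda\ge1/4$. In particular, the maximal risk is at least $dw\epsilon^2/4$.

*Proof.* For such a pair $\tau,\tau'$, the two error events at $z_j$ cover the sample space. Their respective probabilities therefore sum to at least $1/2$. Average over pairs and over $j$, and use $\|\hat f-f_\tau\|_{\rho_\tau}^2\ge dw\epsilon^2\Lambda$. ∎

By Pinsker's inequality, the total variation condition holds for $N$ observations if the $\chi^2$-divergence for one observation is at most $1/(2N)$.

### 5.2 Proof of Main Results

**Proof of Theorem 4.4.** Let $(x_i,y_i)_{i=0}^m$ be independent with law $\rho$, including the unobserved labels. Put $M=m+1$, and give $\mathbb R^M$ the inner product $\langle a,a'\rangle_M=M^{-1}\sum_ia_ia_i'$. Define
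$$\mathbf K=(\langle x_i,x_j\rangle/M)_{ij},\qquad W=\mathbf KG_\lambda(\mathbf K).$$
Then $W_{ij}=M^{-1}\langle x_i,G_\lambda(\hat T)x_j\rangle$, so $\hat f_\lambda(x_0)=\frac mn\sum_{i=1}^nW_{0i}y_i$. By (5),
$$W^2\preceq E^2\mathbf K(\mathbf K+\lambda)^{-1},\qquad(I-W)^2\preceq F^2\lambda(\mathbf K+\lambda)^{-1}.\tag{9}$$
Exchangeability and operator concavity of $u/(u+\lambda)$ give
$$\mathbb E\sum_{i=0}^mW_{0i}^2=\frac{\mathbb E\operatorname{tr}W^2}M\le\frac{E^2}M\,\mathbb E\operatorname{tr}\big(\hat T(\hat T+\lambda)^{-1}\big)\le\frac{E^2\mathcal N(\lambda)}M.\tag{10}$$

Let $\mathbf f=(f_H(x_i))_i$ and $\mathbf r=(r(x_i))_i$. We decompose the error as
$$\hat f_\lambda(x_0)-f_H(x_0)=D_1+D_2-((I-W)\mathbf f)_0+(W\mathbf r)_0,$$
where
$$D_1=\frac mn\sum_{i=1}^nW_{0i}y_i-\sum_{i=1}^mW_{0i}y_i,\qquad D_2=\sum_{i=1}^mW_{0i}(y_i-f_\rho(x_i))-W_{00}f_\rho(x_0).$$

*Estimating $D_1$ and $D_2$.* The variables $W_{0i}y_i$, $1\le i\le m$, are exchangeable. The variance formula for sampling without replacement gives
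$$\mathbb ED_1^2\le\frac mn\,\mathbb E\sum_{i=1}^mW_{0i}^2y_i^2.$$
Conditioning on the inputs gives $\mathbb ED_2^2\le Q^2\,\mathbb E\sum_{i=0}^mW_{0i}^2$. By Assumption 1 and (10), each of these is at most $E^2Q^2\mathcal N(\lambda)/n$.

*Estimating the bias.* Use exchangeability, (9), and identity (4) for the empirical measure:
$$\mathbb E((I-W)\mathbf f)_0^2=\mathbb E\|(I-W)\mathbf f\|_M^2\le F^2\,\mathbb E\min_\omega\Big\{\frac1M\sum_i(f_H(x_i)-\langle\omega,x_i\rangle)^2+\lambda\|\omega\|^2\Big\}\le F^2\mathcal A(\lambda).$$

*Estimating the residual term.* Put $g=\sum_{i=0}^mr(x_i)x_i$ and $A=M(\hat T+\lambda)$. By exchangeability and (9),
$$\mathbb E(W\mathbf r)_0^2=\mathbb E\|W\mathbf r\|_M^2\le\frac{E^2}M\,\mathbb E\langle g,A^{-1}g\rangle.$$
Split the indices into sets $I_1,I_2$, each of size at least $k=\lceil m/2\rceil$, and write $g=g_1+g_2$ accordingly. For $s=1,2$, the operator $A$ dominates a copy $A_s$ of $A_{k,\lambda}$ built from inputs outside $I_s$. The summands of $g_s$ are independent of each other and of $A_s$, and they are centered by (2). Hence
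$$\mathbb E\langle g,A^{-1}g\rangle\le2\sum_{s=1}^2\mathbb E\langle g_s,A_s^{-1}g_s\rangle=2M\mathcal V_k(\lambda).$$
Combining the four bounds proves the theorem. ∎

**Proof of Theorem 4.1.**

*Upper bound.* Let $\lambda_*\le\lambda\le1$. By the definition of $\lambda_*$, each of
$$n^{-1}\lambda^{-\gamma},\qquad m^{-1}\lambda^{-\nu},\qquad m^{-(1+\alpha-\nu)/\alpha}\lambda^{-1}$$
is at most $\lambda^{2\zeta}$. Also, $\mathcal A(\lambda)\le R^2\lambda^{2\zeta}$ by (4). Theorem 4.4 and Lemma 5.5 give
$$\mathbb E\|\hat f_\lambda-f_H\|_\rho^2\le C\lambda^{2\zeta}.\tag{11}$$
It remains to note that $\lambda_*^{2\zeta}\le\Delta(n,m)$.

*Lower bound.* Let $e_0,e_1,e_1',e_2,e_2',\dots$ be orthonormal. We build three families that satisfy Lemma 5.2 with an absolute constant $C_0$. The rescaling in that lemma changes the risk only by the factor $c_2^2$.

*Family 1: label noise.* This is the classical construction. Put
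$$\mu=n^{-1/(2\zeta+\gamma)},\qquad d=\lfloor\mu^{-\gamma}\rfloor,\qquad\epsilon=\tfrac14\sqrt{d/n}\asymp\mu^\zeta.$$
Let $x$ be uniform on the points $z_j=\sqrt{\mu d}\,e_j$, $1\le j\le d$. At $z_j$, let $y\in\{\pm1\}$ have mean $\tau_j\epsilon$.

Then $r=0$ and $T=D=\mu I$ on the span of the inputs. The first three quantities in (8) are $d\mu^\gamma$, $d\mu^\alpha$ and $\epsilon^2\mu^{-2\zeta}$, each at most $1$. The unlabeled inputs carry no information on $\tau$. Neighboring laws have $\chi^2$-divergence at most $8\epsilon^2/d=1/(2n)$. Lemma 5.6 gives the lower bound $cn^{-2\zeta/(2\zeta+\gamma)}$.

If $2\zeta\ge\alpha$, then $\nu=\gamma$ and $b=1/(2\zeta+\gamma)$, so the proof is complete because $m\ge n$. Assume from now on that $2\zeta<\alpha$. We prove the lower bound $cm^{-2\zeta b}$ even when all $m$ labels are observed.

For $\mu\in(0,1]$ to be chosen, set
$$d=\lfloor\mu^{-\gamma}\rfloor,\quad\pi=\mu^\alpha,\quad p=d\pi,\quad t=p^{1/\alpha},\quad h=p^{(\theta-1)/2},\quad u=\sqrt{t/p},\quad v=\sqrt{\mu/\pi}.$$
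Then $p\le1$. Since $\theta\ge1-2/q$ and $\theta\ge2\zeta/\alpha$, we have
$$\begin{gathered}\tfrac12\mu^{\alpha-\nu}\le ph^2\le\mu^{\alpha-\nu}\le1,\qquad p^{1/q}h\le1,\\ t^{1-2\zeta}(h/u)^2=p^{\theta-2\zeta/\alpha}\le1,\qquad t^{\alpha-1}u^2=\mu^{\alpha-1}v^2=1.\end{gathered}\tag{12}$$
In the next two families, $1\le j\le d$, the output is a function of the input, and all unlisted mass is placed at $(x,y)=(0,0)$.

*Family 2: uncertain weights, for $2\zeta+\nu\ge\alpha$.* Take $\mu=m^{-1/(2\zeta+\nu)}$. Then $m\pi\ge1$, so $\eta:=(4m\pi)^{-1/2}\le1/2$. With $\sigma$ ranging over $\pm1$, define $\rho_\tau$ as follows.

| Input | Mass | Output | $\langle\omega,x\rangle$ |
|---|---|---|---|
| $\sqrt t\,e_0$ | $1/4$ | $(2-\eta^2)h\sqrt p$ | $h\sqrt p$ |
| $ue_0+\sigma ve_j$ | $\pi(1+\sigma\tau_j\eta)/8$ | $0$ | $h(1-\sigma\tau_j\eta)$ |

The last column refers to
$$\omega=\frac hue_0-\frac{h\eta}v\sum_j\tau_je_j.$$
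In the second row, the mass times $y-\langle\omega,x\rangle$ equals $-\pi h(1-\eta^2)/8$ for both values of $\sigma$. The $e_j$ components therefore cancel, and
$$\mathbb E[(y-\langle\omega,x\rangle)x]=\tfrac14(1-\eta^2)h(\sqrt{pt}-pu)e_0=0.$$
Thus $f_H=S\omega$.

For $\eta=0$ the covariance would be $\frac14\operatorname{diag}(2t,\mu,\dots,\mu)$. The actual masses differ from those at $\eta=0$ by factors in $[1/2,3/2]$. So we may take $D=\operatorname{diag}(t,\mu,\dots,\mu)$. By (12),
$$ph^2\eta^2\asymp\mu^{-\nu}/m=\mu^{2\zeta}.$$
Again by (12), the quantities in (8) are at most $2$, $2$, $1+\mu^{-2\zeta}ph^2\eta^2$, $2$ and $3$, respectively.

Neighboring laws have $\chi^2$-divergence at most $2\pi\eta^2=1/(2m)$. Apply Lemma 5.6 with $z_j=ue_0+ve_j$, $w=\pi/16$ and $\epsilon=h\eta$. The risk is at least $ph^2\eta^2/64\asymp m^{-2\zeta b}$.

*Family 3: unseen inputs, for $2\zeta+\nu<\alpha$.* Take $\mu=m^{-1/\alpha}$, so that $\pi=1/m$. Define $s$ and $\epsilon$ by
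$$s^{1+2\zeta}=\mu ph^2,\qquad\epsilon=s^\zeta.$$
Then $\epsilon\sqrt{s/d}=\pi hv$. Also $s\le\mu$, by (12) and $\alpha-\nu>2\zeta$. Define $\rho_\tau$ as follows.

| Input | Mass | Output | $\langle\omega,x\rangle$ |
|---|---|---|---|
| $\sqrt t\,e_0$ | $1/4$ | $2h\sqrt p$ | $h\sqrt p$ |
| $ue_0+v(e_j+\tau_je_j')$ | $\pi/4$ | $0$ | $h$ |
| $\sqrt{sd}\,e_j$ | $1/(4d)$ | $2\epsilon$ | $\epsilon$ |
| $\sqrt{sd}\,e_j'$ | $1/(4d)$ | $0$ | $-\tau_j\epsilon$ |

Here
$$\omega=\frac hue_0+\frac\epsilon{\sqrt{sd}}\sum_j(e_j-\tau_je_j').$$
Again $f_H=S\omega$, because
$$4\,\mathbb E[(y-\langle\omega,x\rangle)x]=h(\sqrt{pt}-pu)e_0+\big(\epsilon\sqrt{s/d}-\pi hv\big)\sum_j(e_j+\tau_je_j')=0.$$

Use the orthonormal basis $e_0$, $(e_j+\tau_je_j')/\sqrt2$, $(e_j-\tau_je_j')/\sqrt2$. For a vector $a$ with coordinates $a_0,a_j,a_j'$,
$$4\langle a,Ta\rangle=ta_0^2+\pi\sum_j(ua_0+\sqrt2va_j)^2+s\sum_j(a_j^2+a_j'^2).$$
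We have $pu^2=t$, $\pi v^2=\mu$, $s\le\mu$ and
$$Y^2/5-X^2/4\le(X+Y)^2\le2X^2+2Y^2.$$
It follows that $T$ is comparable, within absolute constants, to the diagonal operator $D$ with entries $t,\mu,s$ on the three types of basis vectors. By (12) and $ds^\alpha\le p\le1$, every quantity in (8) is at most $3$.

Changing $\tau_j$ moves a single atom of mass $1/(4m)$. The laws of the data are therefore within $1/4$ in total variation. Yet this change reverses the sign of $f_H$ at $z_j=\sqrt{sd}\,e_j'$, which has mass $1/(4d)$. Lemma 5.6 bounds the risk below by
$$\frac{\epsilon^2}{16}\asymp\mu^{\frac{2\zeta(1+\alpha-\nu)}{1+2\zeta}}=m^{-2\zeta b}.$$

The larger of the two lower bounds is at least $c\Delta(n,m)$. ∎

**Proof of Corollary 4.2.** If $q=\infty$, then $\nu=\gamma$. If $q=2$, then $\theta=2\zeta$ and $2\zeta+\nu=1+2\zeta\gamma$. This proves Parts 1) and 2).

For the upper bound in Part 3), take $\lambda=n^{-1/\max\{1,2\zeta+\nu\}}$, which is at least $\max\{\lambda_*,1/n\}$. In Example 3.1, put $\ell(x)=\langle x,Ux\rangle$. Then $\ell(x)\le\langle x,A_{n,\lambda}^{-1}x\rangle\le1$, and (6) gives
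$$S\hat\omega-f_H=(1+\ell)(\hat f_\lambda-f_H)+\ell f_H.$$
The first term is controlled by (11). For the second, Lemmas 5.4 and 5.5 give
$$\mathbb E\|\ell f_H\|_\rho^2\le2Q^2\,\mathbb E\ell(x_0)+2\mathcal V_n(\lambda)\le C\lambda^{-\nu}/n\le C\lambda^{2\zeta}.$$

For the lower bound, in view of Theorem 4.1 it remains to prove $cn^{-2\zeta}$. Let $\epsilon=n^{-\zeta}$ and $\tau=\pm1$. Put mass $1/2$ at $(e_1/\sqrt n,\epsilon)$, mass $1/(2n)$ at $(e_1+\tau e_2,0)$, and the rest at $(0,0)$. Lemma 5.2 applies with $r=0$, $\omega=\epsilon\sqrt n(e_1-\tau e_2)$ and $D=I/n$.

With probability at least $1/2$ the second atom is unseen, and on that event the law of the sample does not depend on $\tau$. For any vector $a$, the loss of $\langle a,\cdot\rangle$ averaged over $\tau$ is at least
$$\tfrac12(a_1/\sqrt n-\epsilon)^2+a_1^2/(2n)\ge\epsilon^2/4.$$
The maximal risk is thus at least $\epsilon^2/8$. ∎

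**Proof of Corollary 4.3.** 1) We use the standard median argument. Let $\varepsilon^2=C\Delta(n/J,m/J)$ bound the risk of each block estimator $\hat f^{(j)}$. Call a block good if its squared error is at most $8\varepsilon^2$. By the inequalities of Markov and Hoeffding, fewer than $3J/8$ blocks are bad with probability at least $1-e^{-J/8}\ge1-\delta$.

At each $x$, at least $J/2$ of the block estimates are no closer to $f_H(x)$ than their median is. On the above event, at least $J/8$ of these blocks are good. Hence, pointwise,
$$(\tilde f-f_H)^2\le\frac8J\sum_{j\text{ good}}(\hat f^{(j)}-f_H)^2.$$
Integration gives $\|\tilde f-f_H\|_\rho^2\le64\varepsilon^2$.

2) For every $n$, one of the three families satisfies Lemma 5.6 with $dw\epsilon^2\ge cn^{-2\zeta b}$. Place the families for sample sizes $n_1<n_2<\cdots$ in mutually orthogonal subspaces. Multiply the inputs and outputs of the $l$-th family by $c_l$ and $c_l'$, and mix the families with weights $2^{-l}$.

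The covariance of the mixture is a direct sum, and $f_H$ restricts to the projection of each component. By the proof of Lemma 5.2, the mixture belongs to $\mathcal P$ provided that
$$\sum_lc_l^{2\gamma},\qquad\sup_l2^lc_l^{2\alpha},\qquad\sum_lc_l'^2c_l^{-4\zeta},\qquad\sup_lc_l'$$
are small enough. Fix such $c_l,c_l'$. They do not depend on the $n_l$, so we can then choose $n_l$ with $2^{-l}c_l'^2/a_{n_l}\to\infty$.

Draw all sign vectors independently and uniformly. Given the other sign vectors, a sample from the mixture can be simulated from a sample of the same size from component $l$. Lemma 5.6 therefore gives $\mathbb E\Lambda_l\ge1/4$, where $\Lambda_l$ is the error fraction of $\hat f_{n_l}$ on that component.

Since $0\le\Lambda_l\le1$, the reverse Fatou lemma yields one choice $\tau$ of all the signs with $\limsup_l\mathbb E[\Lambda_l|\tau]\ge1/4$. For that distribution, the risk at $n_l$ is at least $c\,2^{-l}c_l'^2n_l^{-2\zeta b}\,\mathbb E[\Lambda_l|\tau]$. The claim follows. ∎

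**Proof of Theorem 4.5.**

*Upper bound.* Let $\lambda=n^{-b'}$ and $k=\lceil n/2\rceil$. Then
$$n^{-1}\lambda^{-\gamma}\le\lambda^{2\zeta},\qquad n^{-1-\theta}\lambda^{-1}\le\lambda^{2\zeta},\qquad n^{-\theta}\le\lambda^{2\zeta}.\tag{13}$$
The last inequality follows from $2\zeta b'\le2\zeta(1+\theta)/(1+2\zeta)\le\theta$. It has a power of $n$ to spare when $\theta>2\zeta$.

By Theorem 4.4 and the first claim of Lemma 5.3, only $\mathcal V_k(\lambda)$ remains to be bounded. Use the notation of Lemma 5.3 with $t=k\lambda$. Apply Lemma 5.1 with $\alpha=1$ conditionally on $x_1,\dots,x_k$, and then Jensen's inequality and exchangeability:
$$\mathcal V_k(\lambda)\le C\Big(\frac1{k+1}\,\mathbb E\sum_{j=1}^{k+1}\ell_{(j)}^{1/\theta}\Big)^\theta.$$
Group the indices dyadically. Lemma 5.3 and subadditivity of $z\mapsto z^\theta$ give
$$\mathcal V_k(\lambda)\le C\sum_{j=1,2,4,\dots\le k+1}\Big(\frac jn\Big)^\theta\Big(\frac{j^{\gamma-1}}{(n\lambda)^\gamma}+\frac{j^{1-1/\gamma}}{n\lambda}\Big).$$

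This is a sum of two geometric progressions. Up to constants, the end terms of the first are
$$(n^{-\theta})^{1-\gamma}(n^{-1-\theta}\lambda^{-1})^\gamma\quad\text{and}\quad n^{-1}\lambda^{-\gamma},$$
and those of the second are
$$n^{-1-\theta}\lambda^{-1}\quad\text{and}\quad(n^{-1}\lambda^{-\gamma})^{1/\gamma}.$$
All four are at most $\lambda^{2\zeta}$ by (13). So a progression with ratio different from $1$ has sum $O(\lambda^{2\zeta})$.

A progression with ratio $1$ has sum $O(\log n)$ times either end term. In the second progression this logarithm is absorbed, since $1/\gamma>1$. The first has ratio $1$ only if $\theta+\gamma=1$, and its first term then absorbs the logarithm unless $\theta=2\zeta$.

*Lower bound.* Outputs can be rescaled, so it suffices to verify the assumptions with constants independent of $n$.

First use the labels of Family 1, with the same $d$ and $\epsilon$, on the uniform design $\{(j/d,0):1\le j\le d\}$. Disjoint smooth bumps in $\xi_1$ interpolate the means with $H$-norm at most $C\epsilon d^\beta$. Thus $r=0$, and by (3) the source norm is at most $C\epsilon d^{\zeta/\gamma}\le C$. Lemma 5.6 gives the bound $cn^{-2\zeta/(2\zeta+\gamma)}$.

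For the other term, put
$$\pi=\frac1{2n},\quad h=\pi^{(\theta-1)/2},\quad d=\big\lceil(\pi h)^{-1/(1+2\zeta)}\big\rceil,\quad w=\frac{1-\pi}{2d+1},\quad\epsilon=\frac{\pi h}w\asymp d^{-2\zeta}.$$
Since $\theta\ge2\zeta$, we have $d^{-2}\le\pi$. Hence $h/d\le d\pi h\le\epsilon$.

Consider the staircase formed by the points $z_i=(i/d,i/d)$, $0\le i\le d$, and $z_i'=((i+1)/d,i/d)$, $0\le i<d$. Let $z_*=(0,1)$, and define the additive functions
$$g_1(\xi)=h(\xi_2-\xi_1),\qquad g_0(\xi)=g_1(\xi)+\epsilon\big(1+2d(\xi_2-\xi_1)\big).$$
Under $\rho_1$, each staircase point has mass $w$ and output $g_0$, while $z_*$ has mass $\pi$ and output $0$. Let $\rho_0$ be $\rho_1$ conditioned on the staircase.

Under $\rho_0$ we have $f_H=g_0$ and $r=0$. Under $\rho_1$, the signed measure on $[0,1]^2$ with density $y-g_1$ is
$$\pi h\Big(\sum_i\delta_{z_i}-\sum_i\delta_{z_i'}-\delta_{z_*}\Big).$$
Both of its marginals vanish. It therefore annihilates every additive function, and $f_H=g_1$.

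We check the assumptions. In both distributions $|y|\le2\epsilon\le C$.

- Under $\rho_0$, we have $\|g_0\|_\rho\le2\epsilon$ and $\|g_0\|_H\le Cd\epsilon$. By (3), the source norm is at most $C\epsilon d^{2\zeta}\le C$.
- Under $\rho_1$, we have $\|g_1\|_\rho^2\le2\pi h^2$ and $\|g_1\|_H\le Ch$. By (3), the squared source norm is at most $C\pi^{\theta-2\zeta}\le C$. Also $\|r\|_q\le\epsilon+\pi^{1/q}h\le C$.

With probability at least $1/2$, a sample from $\rho_1$ misses $z_*$, and it is then distributed as a sample from $\rho_0$. On the staircase, $|g_0-g_1|=\epsilon$. The two risks of any estimator therefore sum to at least
$$\tfrac14\,\mathbb E_{\rho_0}\big[\|\hat f-g_0\|_{\rho_0}^2+\|\hat f-g_1\|_{\rho_0}^2\big]\ge\frac{\epsilon^2}8\asymp n^{-\frac{2\zeta(1+\theta)}{1+2\zeta}}.\qquad∎$$

## Appendix A: List of Notations

| Notation | Meaning |
|---|---|
| $n$, $m$ | number of labels, total number of inputs |
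| $f_\rho$, $f_H$, $r$ | regression function, its projection, the residual $f_\rho-f_H$ |
| $S$, $T$, $L$ | the map $\omega\mapsto\langle\omega,\cdot\rangle$, $S^*S$, $SS^*$ |
| $\mathcal A$, $\mathcal N$, $\mathcal V_k$ | approximation error, effective dimension, leverage-weighted residual |
| $\zeta$, $\gamma$, $\alpha$, $q$ | source, capacity, embedding and residual exponents |
| $\theta$, $\nu$, $b$, $b'$ | derived exponents of Section 4 |
| $G_\lambda$, $E$, $F$ | filter and its constants |
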